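\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inp}[1]{\langle #1\rangle}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{condition}{\textbf{Condition}}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}
\title{A Short Convergence Proof for Wireless Federated Learning with Nesterov's Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The non-convex convergence theorem of Dong \emph{et al.} for wireless federated learning with Nesterov's momentum (the PCA-AWFL algorithm) is revisited.
A short proof is obtained by adding three copies of the smoothness inequality, so that the momentum terms cancel and the loss values telescope.
No virtual iterate, comparison of gradients, or tuned Young inequality is needed.
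From the moment bound on which the original proof rests, the argument recovers the whole stepsize range and all constants.
However, that moment bound and the theorem as printed are false for weak channels, as a quadratic example shows.
Therefore, the exact channel variance is computed, and a corrected theorem with linear speedup is proved for all channels.
In terms of the momentum factor $\beta$ and a channel distortion $\kappa$, the printed inequality is proved verbatim when $(1-\beta)\kappa\le 1/4$, and is disproved for equidistant workers when $(1-\beta)\kappa>2$.
\end{abstract}

\section*{Nomenclature}
\begin{tabbing}
\textbf{Scalars} \qquad\quad\= \textbf{Definitions}\\
$N$, $K$, $d_1$ \> Numbers of workers, frames, and model parameters\\
$\eta$, $\beta$ \> Stepsize $\eta>0$ and momentum factor $\beta\in[0,1)$\\
$\theta$ \> The constant $(1-\beta)(1+\beta^2)$, which lies in $(0,1]$\\
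$L$, $G$ \> Smoothness and heterogeneity constants\\
$\kappa$ \> Largest channel distortion\\
$\Delta$ \> Initial gap $f(w_0)-f^*$\\
\textbf{Vectors}\\
$w_k$, $u_k$ \> Model and momentum in frame $k$\\
$x_k$ \> Model before the extrapolation step\\
$y_{n,k}$, $g_k$ \> Local gradient and aggregated gradient
\end{tabbing}

\section{Introduction}
In an analog wireless federated learning (WFL) system, the server trains a model with gradients that have been distorted by fading and noise.
Dong \emph{et al.} \cite{dong} combined principal component analysis (PCA), truncated channel inversion, and Nesterov's momentum into the PCA-AWFL algorithm.
Their main result \cite[Theorem 2]{dong} bounds the average squared gradient of a non-convex loss by ${\cal O}(\frac{1-\beta}{\eta K})+{\cal O}(\frac{\eta}{N(1-\beta)^2})$.
This work has two goals: 1) to simplify the proof of that result; and 2) to determine for which channels it is true.
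All references to \cite{dong} concern its arXiv version.

\textbf{Related works and motivations.}
The usual analysis of momentum follows a \emph{virtual iterate} that moves by plain gradient steps.
This device was used for convex losses in \cite{ghadimi} and for non-convex losses in \cite{yang}.
The closest predecessor of \cite[Theorem 2]{dong} is the linear-speedup theorem of Yu, Jin, and Yang \cite[Theorem 2]{yu}, which treats the same recursion.
Lyapunov versions of the argument appear in \cite{liu,defazio}, and the recent analyses \cite[Section 5]{wang} and \cite[Appendix C]{tao} also use the virtual iterate.
Since the gradient is not sampled at the virtual iterate, this approach has to estimate the difference between two gradients.

Other proofs stay on the actual iterates, but they do not give the theorem considered here.
The heavy-ball analysis in \cite[Appendix B]{defossez} assumes bounded gradients.
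The simple energy function in \cite{kondo} leaves an error floor that does not shrink with the stepsize.
We therefore look for an argument that avoids the gradient difference and keeps the full conclusion.

Our argument borrows two known ideas.
Alvarez and Attouch \cite{alvarez} studied inertial methods through a two-step inequality for the squared distance to a solution, and we derive an inequality of the same form for the loss itself.
Differences of consecutive loss values are also telescoped in the convex analyses of \cite{ghadimi,yang}.
Besides, our estimate of the momentum norm is the standard one.

\textbf{Contributions.} The results are as follows.
\begin{itemize}
\item We prove the convergence rate from one telescoping inequality and one use of the convexity of $\|\cdot\|^2$ (Theorem~\ref{th:main}). The proof needs only the quadratic upper bound on the loss, and not a Lipschitz gradient.
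\item We compute the variance of the aggregated gradient exactly (Lemma~\ref{le:var}). This yields a rate for all channels, and the printed inequality of \cite{dong} under an explicit channel condition (Theorem~\ref{th:wfl}).
\item We show that the printed theorem cannot hold without a channel condition (Theorem~\ref{th:false}). Hence, we do not claim it for all channels.
\end{itemize}
No result of the cited works is used in the proofs.

\textbf{Organization and notations.}
Section II recalls the momentum recursion, and Section III describes the system.
Section IV states the results, Section V evaluates the channel condition, and Section VI concludes.
The proofs are in the appendices, with the main one in Appendix~\ref{ap:main}.

\emph{Notations.} We write $\|\cdot\|$ for the Euclidean norm and $\odot$ for the entrywise product.
The symbol $\E_k$ denotes expectation given all frames before frame $k$, and $E_1(t)=\int_t^\infty s^{-1}e^{-s}\,ds$ is the exponential integral.

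\section{Preliminaries}
\subsection{Nesterov's Recursion}
Given a fixed $w_0$, $u_0=0$, and vectors $g_0,g_1,\ldots$, the update in \cite{dong} is
\begin{equation}\label{eq:alg}
u_{k+1}=\beta u_k+g_k,\qquad w_{k+1}=w_k-\eta(\beta u_{k+1}+g_k).
\end{equation}
Put $x_k:=w_k+\eta\beta u_k$ and $x_{-1}:=x_0=w_0$.
Then \eqref{eq:alg} gives $x_{k+1}=w_k-\eta g_k=x_k-\eta u_{k+1}$.
Hence, for all $k\ge0$,
\begin{equation}\label{eq:form}
x_{k+1}=w_k-\eta g_k,\qquad w_k=x_k-\eta\beta u_k,\qquad x_{k-1}=x_k+\eta u_k.
\end{equation}
This is Nesterov's method in its textbook form, where gradient steps alternate with the extrapolation $w_k=x_k+\beta(x_k-x_{k-1})$.

\subsection{The Virtual Iterate}\label{sec:virtual}
We recall the usual argument for comparison only.
The point $\tilde w_k=w_k-\frac{\eta\beta^2}{1-\beta}u_k$ satisfies $\tilde w_{k+1}=\tilde w_k-\frac{\eta}{1-\beta}g_k$.
Applying smoothness along this sequence produces the cross term
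\begin{equation}\label{eq:cross}
\inp{\nabla f(\tilde w_k)-\nabla f(w_k),\nabla f(w_k)}.
\end{equation}
In \cite{dong}, this term is split by Young's inequality with a free weight and bounded by Lipschitz continuity of the gradient.
The weight is later set to $\eta L\beta^3/(1-\beta)^2$ to balance the estimate of the momentum norm.

\section{System Model and Problem Description}
\subsection{Problem Description}
The server and $N$ workers minimize $f=\frac1N\sum_{n=1}^N f_n$ over $\mathbb{R}^{d_1}$.
The local losses $f_n$ are differentiable, and $f^*:=\inf f>-\infty$.
The PCA step of \cite{dong} is run once before training.
It only determines $d_1$ and the functions $f_n$, so it plays no further role.

\subsection{Signal Model for Aggregated Gradient}
In frame $k$, worker $n$ is at a given distance $\delta_{n,k}$ and holds $y_{n,k}=\nabla f_n(w_k)$.
Its channel coefficients are $h_{n,k}[i]\sim{\cal CN}(0,\delta_{n,k}^{-\alpha})$, $i=1,\ldots,d_1$, where $\alpha$ is the pathloss exponent.
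Its receiver noise is $z_{n,k}\sim{\cal N}(0,\sigma^2I)$.
All these random variables are independent.

For a threshold $h_0>0$, let $\one_{n,k}[i]$ be the indicator of $|h_{n,k}[i]|\ge h_0$.
This event has probability $1/c_{n,k}$, where $c_{n,k}=\exp(\delta_{n,k}^\alpha h_0^2)$.
After truncated channel inversion with power budget $p_0$, the server obtains
\begin{equation}\label{eq:rx}
\hat\nabla_{n,k}=c_{n,k}\one_{n,k}\odot y_{n,k}+r_{n,k}z_{n,k},
\qquad
r_{n,k}^2=\frac{c_{n,k}^2}{p_0}\sum_{i=1}^{d_1}\frac{\one_{n,k}[i]\,y_{n,k}[i]^2}{|h_{n,k}[i]|^2}.
\end{equation}
Here, $r_{n,k}\ge 0$ is the alignment factor written as $\|y_{n,k}\|/\rho_{n,k}$ in \cite[Algorithm 2]{dong}.
The PCA-AWFL algorithm is the recursion \eqref{eq:alg} with
\begin{equation}\label{eq:agg}
g_k=\frac1N\sum_{n=1}^N\hat\nabla_{n,k}.
\end{equation}

\section{Convergence Analysis}
We use the two conditions of \cite{dong}.

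\begin{condition}[Bounded Heterogeneity]\label{cd:1}
In every frame, $\frac1N\sum_{n=1}^N\|y_{n,k}-\nabla f(w_k)\|^2\le G$.
\end{condition}

\begin{condition}[Smoothness]\label{cd:2}
Every $f_n$, and hence their average $f$, obeys the inequality
\begin{equation}\label{eq:smooth}
f(v)\le f(w)+\inp{\nabla f(w),v-w}+\frac L2\|v-w\|^2,\qquad v,w\in\mathbb{R}^{d_1}.
\end{equation}
\end{condition}

Under these conditions, \cite[Theorem 2]{dong} asserts that the stepsizes
\begin{equation}\label{eq:step0}
\eta\le\frac{3(1-\beta)^2}{2(2+\beta^3)L}
\end{equation}
guarantee
\begin{equation}\label{eq:printed}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(w_k)\|^2\le\frac{4(1-\beta)\Delta}{\eta K}+\frac{C_0\,\eta L}{N(1-\beta)^2}
\end{equation}
with $C_0:=c_1+c_2d_1p_0^{-1}\sigma^2+G$.
The constants $c_1$ and $c_2$ are the averages over $n$ of $c_{n,k}-1$ and of $p_0^{-1}\delta_{n,k}^\alpha c_{n,k}^2E_1(\delta_{n,k}^\alpha h_0^2)$, respectively.
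We only need that $C_0-G$ is nonnegative and depends on neither $G$ nor $\eta$.

We begin with the moments of the aggregated gradient.
Define the channel distortions
\begin{equation}\label{eq:kappa}
\kappa_{n,k}:=c_{n,k}-1+\frac{d_1\sigma^2}{p_0}\,\delta_{n,k}^\alpha c_{n,k}^2E_1(\delta_{n,k}^\alpha h_0^2),
\qquad \kappa:=\max_{n,\;k<K}\kappa_{n,k}.
\end{equation}

\begin{lemma}\label{le:var}
Under Condition~\ref{cd:1} and for $k<K$, the estimator \eqref{eq:agg} satisfies $\E_kg_k=\nabla f(w_k)$ and
\begin{equation}\label{eq:var}
\E_k\|g_k-\nabla f(w_k)\|^2=\frac1{N^2}\sum_{n=1}^N\kappa_{n,k}\|y_{n,k}\|^2\le\frac\kappa N\big(\|\nabla f(w_k)\|^2+G\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:var}.
\end{IEEEproof}

In \eqref{eq:var}, the distortion multiplies the squared gradients.
The two appear as a sum in \cite[Lemma 1]{dong}, whose proof bounds products $ab$ by $(a+b)/2$.
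That step is not valid in general.

\subsection{Convergence of Nesterov's Recursion}
The idea is visible in \eqref{eq:form}.
Seen from $x_k$, the points $w_k$ and $x_{k-1}$ lie in opposite directions.
If both loss values are expanded at $x_k$, the first-order terms cancel in $f(w_k)+\beta f(x_{k-1})$.
Therefore, $f(x_k)-\beta f(x_{k-1})$ behaves like the loss under plain gradient descent, up to a second-order term.

\begin{theorem}\label{th:main}
Let Condition~\ref{cd:2} hold, and let $K\ge1$ and $\tau,C\ge0$.
Run \eqref{eq:alg} with any random vectors such that, for $k<K$,
\begin{equation}\label{eq:oracle}
\E_kg_k=\nabla f(w_k),\qquad
\E\|g_k-\nabla f(w_k)\|^2\le\tau\,\E\|\nabla f(w_k)\|^2+\frac C{2N}.
\end{equation}
Put $\theta=(1-\beta)(1+\beta^2)\le1$.
If $\eta\le\frac{3(1-\beta)^2}{2(1+\beta^3+\theta\tau)L}$, then
\begin{equation}\label{eq:main}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(w_k)\|^2\le\frac{4(1-\beta)\Delta}{\eta K}+\theta\,\frac{C\eta L}{N(1-\beta)^2}.
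\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:main}.
\end{IEEEproof}

With $\tau=1$ and $C=C_0$, the second part of \eqref{eq:oracle} is equivalent to $\E\|g_k\|^2\le2\E\|\nabla f(w_k)\|^2+\frac{C_0}{2N}$.
This is the moment bound in the form used in \cite[Appendix D]{dong}.\footnote{The statement of \cite[Lemma 1]{dong} has a different constant, with $4G$ in place of $G$. Theorem~\ref{th:main} allows any constant.}
Since $\theta\le1$, Theorem~\ref{th:main} then gives \eqref{eq:printed} on the whole range \eqref{eq:step0}.
The error floor is even smaller by the factor $\theta$, so it grows as $(1-\beta)^{-1}$.
This dependence on $\beta$ is already known for heavy-ball momentum \cite{liu,defossez}.

\begin{remark}[Comparison of Proofs]
A virtual-iterate proof has three parts: a descent inequality, an estimate of the cross term \eqref{eq:cross}, and an estimate of the momentum norm.
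A Lyapunov function packages these parts but does not remove any of them.
In Appendix~\ref{ap:main}, the second part is absent, and there is no weight to tune.
The last frame is handled by letting the momentum run out with zero gradients.

The hypothesis needed for the second part disappears as well.
For example, $f(w)=\frac12w^2-|w|^{3/2}$ is bounded below and satisfies \eqref{eq:smooth} with $L=1$, although its derivative is not Lipschitz.
Theorem~\ref{th:main} covers this function, whereas the argument in Section~\ref{sec:virtual} does not.
For stochastic gradient descent without momentum, it is known that \eqref{eq:smooth} suffices; see, e.g., \cite{zliu}.
\end{remark}

\subsection{Convergence of the PCA-AWFL Algorithm}

\begin{theorem}\label{th:wfl}
Let Conditions~\ref{cd:1} and~\ref{cd:2} hold.
For arbitrary channel parameters and $\eta\le\frac{3(1-\beta)^2}{2(1+\beta^3+\theta\kappa/N)L}$, the PCA-AWFL algorithm satisfies
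\begin{equation}\label{eq:wfl}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(w_k)\|^2\le\frac{4(1-\beta)\Delta}{\eta K}+\frac{2\theta\kappa G\,\eta L}{N(1-\beta)^2}.
\end{equation}
If $\theta\kappa\le N$, every stepsize in \eqref{eq:step0} is admissible.
If $\theta\kappa\le\frac12$, and in particular if $(1-\beta)\kappa\le\frac14$, then \eqref{eq:step0} implies the printed inequality \eqref{eq:printed}.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:wfl}.
\end{IEEEproof}

When $\kappa$ stays bounded, the stepsize $\eta=\sqrt{N/K}$ is admissible for large $K$, and the right-hand side of \eqref{eq:wfl} becomes ${\cal O}(1/\sqrt{NK})$.
Hence, the linear speedup claimed in \cite{dong} holds however weak the channels are.
The case $\beta=0$ covers the algorithm without momentum, which is the subject of \cite[Theorem 1]{dong}.

\subsection{Necessity of a Channel Condition}

\begin{theorem}\label{th:false}
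Let $N\ge2$ workers be at one fixed distance, so that $\kappa_{n,k}=\kappa$.
Take $w_0=0$ and $f_n(w)=\frac12\|w-b_n\|^2$, where $\sum_nb_n=0$ and $\frac1N\sum_n\|b_n\|^2=G>0$.
Then Conditions~\ref{cd:1} and~\ref{cd:2} hold with $L=1$, and the following are true for every $\beta\in[0,1)$.
\begin{enumerate}
\item If $\eta^2\kappa>N$, then $\E\|\nabla f(w_k)\|^2$ grows at least exponentially in $k$.
\item If $(1-\beta)\kappa>2$, then \eqref{eq:printed} fails for some $G$, some $\eta$ satisfying \eqref{eq:step0}, and all large $K$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:false}.
\end{IEEEproof}

The distortion $\kappa$ grows without bound with the distance.
Hence, the first statement shows that the stepsize range must depend on the channel, whatever constants are put in \eqref{eq:printed}.
The second statement shows that the threshold $(1-\beta)\kappa\le\frac14$ is optimal up to a factor of eight.

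\section{Numerical Results}
We evaluate the channel condition for the convergence experiments of \cite[Section V]{dong}; no new simulation is run.
Those experiments have $\delta_{n,k}\le475.76$~m, $\alpha=2.2$, $p_0=200$~mW, $d_1\le1.4\times10^5$, $\sigma^2\le2.6\times10^{-12}$~mW, and $h_0\in\{10^{-3},10^{-4}\}$.
Since $E_1(t)\le e^{-t}/t$, we have
\[
\kappa_{n,k}\le c_{n,k}-1+\frac{d_1\sigma^2c_{n,k}}{p_0h_0^2}.
\]
The two thresholds give $c_{n,k}\le2.19$ and $c_{n,k}\le1.01$, respectively, so $\kappa\le1.2$ in both cases.
The momentum factors $0.85$, $0.9$, and $0.95$ all give $\theta\le0.26$.
Therefore, $\theta\kappa<\frac12$, and these channels lie in the range where Theorem~\ref{th:wfl} gives the printed inequality.

\section{Concluding Remarks}
The convergence rate of the PCA-AWFL algorithm has been derived by telescoping $f(x_k)-\beta f(x_{k-1})$ along Nesterov's own iterates.
The argument removes the comparison of gradients from the usual proof and loses nothing in the stepsize range or the constants.
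It proves the printed theorem of \cite{dong} when $\theta\kappa\le\frac12$.
For weaker channels, where the printed theorem can fail, it gives a corrected bound with the same dependence on $\eta$, $K$, and $N$.

\appendices
\section{Proof of Lemma~\ref{le:var}}\label{ap:var}
Condition on the earlier frames, fix a worker, and omit the indices $n,k$.
Each $|h[i]|^2$ is exponential with rate $\delta^\alpha$.
Thus, $c\one[i]$ has mean $1$ and variance $c-1$, and
\[
\E_k\frac{\one[i]}{|h[i]|^2}=\int_{h_0^2}^\infty\frac{\delta^\alpha e^{-\delta^\alpha s}}{s}\,ds=\delta^\alpha E_1(\delta^\alpha h_0^2).
\]
The noise $z$ is centered and independent of $h$, with $\E\|z\|^2=d_1\sigma^2$.
By \eqref{eq:rx} and \eqref{eq:kappa}, we obtain $\E_k\hat\nabla=y$ and
\[
\E_k\|\hat\nabla-y\|^2=(c-1)\|y\|^2+d_1\sigma^2\,\E_kr^2=\kappa_{n,k}\|y\|^2.
\]
The errors of different workers are conditionally independent, which gives the equality in \eqref{eq:var}.
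The inequality follows from Condition~\ref{cd:1} and
\[
\frac1N\sum_{n=1}^N\|y_{n,k}\|^2=\|\nabla f(w_k)\|^2+\frac1N\sum_{n=1}^N\|y_{n,k}-\nabla f(w_k)\|^2.
\]

\section{Proof of Theorem~\ref{th:main}}\label{ap:main}
The claim does not involve $g_k$ for $k\ge K$, so we set these vectors to zero.
Then $u_k$ decays geometrically after frame $K$, and $x_k$ converges to a point $x_\infty$.

By \eqref{eq:form} and \eqref{eq:smooth}, for every $k\ge0$,
\begin{align*}
f(x_{k+1})&\le f(w_k)-\eta\inp{\nabla f(w_k),g_k}+\tfrac{L\eta^2}2\|g_k\|^2,\\
f(w_k)&\le f(x_k)-\eta\beta\inp{\nabla f(x_k),u_k}+\tfrac{L\eta^2}2\beta^2\|u_k\|^2,\\
f(x_{k-1})&\le f(x_k)+\eta\inp{\nabla f(x_k),u_k}+\tfrac{L\eta^2}2\|u_k\|^2.
\end{align*}
Add these with weights $1$, $1$, and $\beta$.
With $P_k:=f(x_k)-\beta f(x_{k-1})$, the result is
\begin{equation}\label{eq:key}
\eta\inp{\nabla f(w_k),g_k}\le P_k-P_{k+1}+\tfrac{L\eta^2}2\big(\|g_k\|^2+\beta(1+\beta)\|u_k\|^2\big).
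\end{equation}
The differences $P_k-P_{k+1}$ sum to $(1-\beta)(f(w_0)-f(x_\infty))\le(1-\beta)\Delta$.
Define the finite quantities\footnote{By \eqref{eq:smooth}, $f$ grows at most quadratically and $\|\nabla f\|^2\le2L(f-f^*)$. Induction with \eqref{eq:alg} and \eqref{eq:oracle} shows that $w_k$, $u_k$, and $g_k$ are square integrable. The tail of $U$ is geometric.}
\[
A:=\sum_{k<K}\E\|\nabla f(w_k)\|^2,\qquad
S:=\sum_{k<K}\E\|g_k-\nabla f(w_k)\|^2,\qquad
U:=\sum_{k\ge0}\E\|u_k\|^2.
\]
Summing \eqref{eq:key} over $k\ge0$ and using $\E_kg_k=\nabla f(w_k)$ for $k<K$, we obtain
\begin{equation}\label{eq:sum}
A\le\frac{(1-\beta)\Delta}\eta+\frac{L\eta}2\big(A+S+\beta(1+\beta)U\big).
\end{equation}

It remains to bound $U$.
For $k<K$, the convexity of $\|\cdot\|^2$ gives
\begin{align*}
\E\|u_{k+1}\|^2&=\E\|\beta u_k+\nabla f(w_k)\|^2+\E\|g_k-\nabla f(w_k)\|^2\\
&\le\beta\,\E\|u_k\|^2+\frac{\E\|\nabla f(w_k)\|^2}{1-\beta}+\E\|g_k-\nabla f(w_k)\|^2,
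\end{align*}
while $\|u_{k+1}\|^2\le\beta\|u_k\|^2$ for $k\ge K$.
Summing with $u_0=0$ yields $(1-\beta)U\le\frac A{1-\beta}+S$.
Hence, \eqref{eq:sum} becomes
\[
A\le\frac{(1-\beta)\Delta}\eta+\frac{L\eta}{2(1-\beta)^2}\big[(1-\beta+2\beta^2)A+\theta S\big].
\]
Here, $1-\beta+2\beta^2=1+\beta^3-\beta(1-\beta)^2\le1+\beta^3$, and $S\le\tau A+\frac{KC}{2N}$ by \eqref{eq:oracle}.
The stepsize condition therefore gives
\[
A\le\frac{(1-\beta)\Delta}\eta+\frac34A+\frac{\theta KC\eta L}{4N(1-\beta)^2},
\]
which is \eqref{eq:main}.

\section{Proof of Theorem~\ref{th:wfl}}\label{ap:wfl}
By Lemma~\ref{le:var}, Theorem~\ref{th:main} applies with $\tau=\kappa/N$ and $C=2\kappa G$.
This gives \eqref{eq:wfl}.
If $\theta\kappa\le N$, then $1+\beta^3+\theta\kappa/N\le2+\beta^3$.
If $\theta\kappa\le\frac12$, then also $2\theta\kappa G\le G\le C_0$.
Finally, $(1-\beta)\kappa\le\frac14$ implies $\theta\kappa\le\frac12$, since $\theta\le2(1-\beta)$.

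\section{Proof of Theorem~\ref{th:false}}\label{ap:false}
In this example, $\nabla f(w)=w$, $y_{n,k}-\nabla f(w_k)=-b_n$, and $\Delta=0$, so both conditions hold.
By the equality in \eqref{eq:var}, the errors $\xi_k:=g_k-w_k$ satisfy
\[
\E_k\xi_k=0,\qquad \E_k\|\xi_k\|^2=\frac\kappa N\big(\|w_k\|^2+G\big).
\]

\emph{First statement.}
By \eqref{eq:alg}, $w_{k+1}-\E_kw_{k+1}=-\eta(1+\beta)\xi_k$.
Therefore,
\[
\E\|w_{k+1}\|^2\ge\frac{\eta^2\kappa}N\big(\E\|w_k\|^2+G\big),
\]
and $\E\|w_k\|^2\ge(\eta^2\kappa/N)^kG$ for $k\ge1$.

\emph{Second statement.}
By \eqref{eq:form}, we have $x_{-1}=x_0=0$ and
\[
x_{k+1}=(1-\eta)\big[(1+\beta)x_k-\beta x_{k-1}\big]-\eta\xi_k.
\]
Let $\lambda$ and $\mu$ be the roots of $t^2-(1-\eta)(1+\beta)t+(1-\eta)\beta$.
They satisfy $(1-\lambda)(1-\mu)=\eta$, and they tend to $1$ and $\beta$ as $\eta\to0$.
Thus, $0\le\mu<\lambda<1$ for small $\eta$, and
\[
x_{k+1}=-\eta\sum_{j=0}^k\phi_j\xi_{k-j},\qquad\phi_j:=\frac{\lambda^{j+1}-\mu^{j+1}}{\lambda-\mu}.
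\]
Summing three geometric series gives, as $\eta\to0$,
\[
\sum_{j\ge0}\phi_j^2=\frac{1+\lambda\mu}{(1-\lambda\mu)(1-\lambda^2)(1-\mu^2)}=\frac{1+o(1)}{2(1-\beta)\eta}.
\]
Moreover, $(1+\beta)x_k=w_k+\beta x_{k-1}$, so convexity gives $(1+\beta)\|x_k\|^2\le\|w_k\|^2+\beta\|x_{k-1}\|^2$.
Hence, $\sum_{k<K}\|x_k\|^2\le\sum_{k<K}\|w_k\|^2$.
Since the $\xi_k$ are uncorrelated and $\E\|\xi_k\|^2\ge\kappa G/N$, we conclude that
\begin{equation}\label{eq:lower}
\liminf_{K\to\infty}\frac1K\sum_{k<K}\E\|\nabla f(w_k)\|^2\ge\frac{\eta^2\kappa G}N\sum_{j\ge0}\phi_j^2=(1+o(1))\,\frac{\kappa G\eta}{2N(1-\beta)}.
\end{equation}
The right-hand side of \eqref{eq:printed} equals $\frac{C_0\eta}{N(1-\beta)^2}$.
Since $(1-\beta)\kappa>2$ and $C_0-G$ does not depend on $G$, we can fix $G$ with $\frac12(1-\beta)\kappa G>C_0$.
For a sufficiently small $\eta$, \eqref{eq:lower} then contradicts \eqref{eq:printed} for all large $K$.

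\end{document}
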